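\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Local asymptotic stability of the Korteweg-de Vries equation with critical length $2\pi$: a proof by two multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the nonlinear Korteweg-de Vries equation on $(0,2\pi)$, with the solution vanishing at both end-points and its derivative vanishing at the right one. Chu, Coron and Shang showed that the origin is locally asymptotically stable in $L^2$, although the linearized equation has nonzero steady states. We give a short proof of their theorem. Apart from classical well-posedness, it uses only the multipliers $y$ and $xy+\sin x$ and the inequalities of Cauchy--Schwarz and Poincar\'e. It applies to all initial data of $L^2$-norm at most $1/50$, for which it also gives decay of order $t^{-1/2}$.

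\medskip\noindent\textbf{Key words:} Korteweg-de Vries equation, critical length, asymptotic stability, multiplier method

\smallskip\noindent\textbf{2020 MR Subject Classification:} 35Q53, 35B35
\end{abstract}

\section{Introduction}\label{sec1}

The subject of this note is the large-time behavior of small real solutions of the Korteweg-de Vries (KdV) system
\begin{equation}\label{kdv}
\left\{
\begin{array}{l}
y_t+y_x+yy_x+y_{xxx}=0,\qquad t>0,\ 0<x<L,\\
y(t,0)=y(t,L)=y_x(t,L)=0,\\
y(0,\cdot)=y_0\in L^2(0,L),
\end{array}
\right.
\end{equation}
when $L=2\pi$. We write $\|\cdot\|$ for the norm of $L^2(0,L)$.

The equation goes back to the work of Boussinesq \cite{Boussinesq} and of Korteweg and de Vries \cite{KdV} on long waves in shallow water. Its well-posedness on a bounded interval is treated in \cite{BSZ,PVZ,Rosier}. With the above boundary conditions, $\|y\|^2$ decreases at the rate $y_x(t,0)^2$, and the question is whether this loss drives small solutions to zero.

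For the linearized equation, the answer depends on whether $L$ lies in Rosier's set of critical lengths \cite{Rosier},
\[
\mathcal N:=\Big\{2\pi\sqrt{(j^2+jl+l^2)/3}\ :\ j,l\in\mathbb N^*\Big\}.
\]
Outside $\mathcal N$, Perla Menzala, Vasconcellos and Zuazua \cite{PVZ} obtained exponential decay for the linearized equation and local asymptotic stability for \eqref{kdv}. For $L\in\mathcal N$, the linearized equation has nonzero solutions of constant norm. At the first critical length $2\pi$, the steady state $1-\cos x$ is one of them.

Chu, Coron and Shang \cite{CCS} discovered that the origin is nevertheless locally asymptotically stable for \eqref{kdv} with $L=2\pi$. They truncate the nonlinearity, construct a smooth center manifold, and expand the reduced equation to third order. Tang, Chu, Shang and Coron \cite{TCSC} carried this method over to $L=2\pi\sqrt{7/3}$. Nguyen \cite{Nguyen} then found a proof without center manifolds, which gives the rate $t^{-1/2}$ for a class of critical lengths containing these two. His work is the closest to ours. It uses a power series expansion around the undamped linear solutions to show that the nonlinearity forces a boundary derivative $y_x(t,0)$ of quadratic size. For recent results on lengths near $\mathcal N$, see Niu and Xiang \cite{NX}.

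We exploit the same mechanism, but read it off from one exact identity:
\begin{equation}\label{key}
\frac{d}{dt}\int_0^{2\pi}\big(xy^2+2y\sin x\big)\,dx
=-\int_0^{2\pi}\Big(3y_x^2-\big(1+\cos x+\tfrac23y\big)y^2\Big)dx-2y_x(t,0).
\end{equation}
For small $y$, the integral on the right controls $\|y\|^2$. Since $y_x(\cdot,0)$ is square integrable in time, averaging \eqref{key} over a long time interval proves the decay. The solution is neither decomposed nor expanded, and no spectral analysis, observability inequality, compactness argument or linear decay estimate is needed.

The multiplier $xy$ comes from Kato's smoothing argument \cite{Kato}, in the form given to it by Rosier \cite{Rosier}. It is known to yield a Lyapunov functional when $L<\sqrt3\,\pi$; see, for instance, \cite{BCV}. The function $\sin x$ appears in the linear analysis of \cite{NX} as a ``Type 2'' eigenfunction. Our contribution is the observation that adding the two gives coercivity for the nonlinear equation at $L=2\pi$. This proves the theorem of \cite{CCS} in the following form, which includes an explicit radius and the rate $t^{-1/2}$ known from \cite{Nguyen}.

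\begin{theorem}\label{main}
For $L=2\pi$, the origin of $L^2(0,L)$ is locally asymptotically stable for \eqref{kdv}. In fact, the mild solution $y$ has the following properties.
\begin{itemize}
\item[(i)] For every $y_0\in L^2(0,L)$, the function $t\mapsto\|y(t)\|$ is nonincreasing. In particular, $\|y_0\|<\varepsilon$ implies $\|y(t)\|<\varepsilon$ for all $t\ge0$.
\item[(ii)] If $\|y_0\|\le1/50$, then $\lim_{t\to+\infty}\|y(t)\|=0$. Moreover, for these data, $\|y(t)\|\le C/\sqrt t$ for all $t>0$, where $C$ is an absolute constant.
\end{itemize}
\end{theorem}

\begin{remark}
The term $y^2\cos x$ in \eqref{key} is produced by the nonlinearity $yy_x$, and it is this term that detects the undamped mode. Indeed, for $v=1-\cos x$ one has $3\|v_x\|^2-\|v\|^2=0$, whereas $-\int_0^{2\pi}v^2\cos x\,dx=2\pi$. Our argument uses the value $L=2\pi$, and we make no claim about the other critical lengths.
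\end{remark}

Section~\ref{sec2} states the well-posedness results that we quote. Section~\ref{sec3} establishes \eqref{key} for mild solutions, together with the coercivity estimate. Theorem~\ref{main} is deduced in Section~\ref{sec4}.

\section{Preliminary}\label{sec2}

From here on, $L=2\pi$, all functions are real-valued, and integrals without limits are taken in $x$ over $(0,L)$. Set
\begin{gather*}
Av:=-v_x-v_{xxx},\qquad D(A):=\{v\in H^3(0,L):v(0)=v(L)=v_x(L)=0\},\\
Y_T:=C([0,T];L^2(0,L))\cap L^2(0,T;H^1_0(0,L)).
\end{gather*}
We rely on two classical results, both valid for every length. The first is contained in \cite[Propositions 3.1, 3.2 and 4.1]{Rosier}, except for its last assertion, which is a general property of semigroups \cite[Section 4.2]{Pazy}.

\begin{proposition}\label{linear}
The operator $A$ is the generator of a $C_0$-semigroup $S(t)$ on $L^2(0,L)$. For each $T>0$, the formula
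\begin{equation}\label{duhamel}
z(t)=S(t)z_0+\int_0^tS(t-s)f(s)\,ds
\end{equation}
defines a bounded linear map $(z_0,f)\mapsto z$ from $L^2(0,L)\times L^1(0,T;L^2(0,L))$ to $Y_T$. If $z_0\in D(A)$ and $f\in C^1([0,T];L^2(0,L))$, then $z$ is a classical solution, that is,
\[
z\in C([0,T];D(A))\cap C^1([0,T];L^2(0,L)),\qquad z_t=Az+f.
\]
\end{proposition}

For $y\in Y_T$ we have $yy_x\in L^1(0,T;L^2(0,L))$, because $\|yy_x\|\le\sqrt L\,\|y_x\|^2$. A \emph{mild solution} of \eqref{kdv} is a function $y$ which belongs to $Y_T$ for all $T>0$ and satisfies \eqref{duhamel} with $z=y$, $z_0=y_0$ and $f=-yy_x$.

\begin{proposition}[\cite{PVZ}; see also \cite{BSZ}]\label{nonlinear}
System \eqref{kdv} has exactly one mild solution for each $y_0\in L^2(0,L)$.
\end{proposition}

In particular, for $s\ge0$, the function $y(s+\cdot)$ is the mild solution with initial value $y(s)$.

\section{Multiplier identities and coercivity}\label{sec3}

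The two functionals in \eqref{key} will be denoted by
\[
W(v):=\int\big(xv^2+2v\sin x\big),\qquad
Q(v):=3\int v_x^2-\int\big(1+\cos x+\tfrac23v\big)v^2.
\]
In the next lemma, $h$ plays the role of the trace $y_x(\cdot,0)$.

\begin{lemma}\label{identities}
Let $y$ be a mild solution of \eqref{kdv} and let $T>0$. There is $h\in L^2(0,T)$ such that
\begin{align}
\int_0^Th^2\,dt&=\|y_0\|^2-\|y(T)\|^2,\label{energy}\\
\int_0^TQ(y(t))\,dt&=W(y_0)-W(y(T))-2\int_0^Th\,dt.\label{virial}
\end{align}
\end{lemma}

\begin{proof}
For $v\in D(A)$, integration by parts gives
\begin{align*}
2\int vAv&=2\int v_xv_{xx}=-v_x(0)^2,\\
2\int xvAv&=\int v^2+2\int(v+xv_x)v_{xx}=\int v^2-3\int v_x^2,\\
\int(Av)\sin x&=\big[v_x\cos x-v_{xx}\sin x\big]_0^{2\pi}=-v_x(0).
\end{align*}
Therefore every classical solution of $z_t=Az+f$ satisfies
\begin{align}
\frac{d}{dt}\|z\|^2&=-z_x(t,0)^2+2\int zf,\label{lin1}\\
\frac{d}{dt}W(z)&=\int z^2-3\int z_x^2-2z_x(t,0)+2\int(xz+\sin x)f.\label{lin2}
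\end{align}

Now put $f:=-yy_x$. Choose $z_0^n\in D(A)$ converging to $y_0$ in $L^2(0,L)$, and $f^n\in C^1([0,T];L^2(0,L))$ converging to $f$ in $L^1(0,T;L^2(0,L))$. By Proposition~\ref{linear}, the corresponding classical solutions $z^n$ converge to $y$ in $Y_T$. Integrating \eqref{lin1} for $z^n-z^m$ over $(0,T)$ shows that $z^n_x(\cdot,0)$ is a Cauchy sequence in $L^2(0,T)$. Let $h$ be its limit. Passing to the limit, we see that \eqref{lin1} and \eqref{lin2}, integrated over $(0,T)$, hold with $y$ in place of $z$ and $h$ in place of $z_x(\cdot,0)$. Finally, for almost every $t$ we have $y(t)\in H^1_0(0,L)$, and so
\[
\int yf=0,\qquad 2\int xyf=\frac23\int y^3,\qquad 2\int f\sin x=\int y^2\cos x.
\]
Substituting these values gives \eqref{energy} and \eqref{virial}.
\end{proof}

The coercivity of $Q$ near the origin comes down to the inequality $\pi^2<10$.

\begin{lemma}\label{coercive}
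If $v\in H^1_0(0,2\pi)$ and $\|v\|\le1/50$, then $Q(v)\ge\|v\|^2/200$.
\end{lemma}

\begin{proof}
Let $J:=\int_0^\pi v_x^2\,dx$. Since $v(0)=0$, the Cauchy--Schwarz inequality gives $v(x)^2\le xJ$ on $[0,\pi]$. Hence
\begin{align*}
\int_0^\pi\big(1+\cos x+\tfrac23v\big)v^2\,dx
&\le J\int_0^\pi x\big(1+\cos x+\tfrac23|v|\big)\,dx\\
&\le J\Big(\frac{\pi^2}{2}-2+\frac23\sqrt{\frac{\pi^3}{3}}\,\|v\|\Big)\\
&\le J\,(2.935+0.043)\le\Big(3-\frac1{50}\Big)J.
\end{align*}
The reflection $x\mapsto2\pi-x$ preserves $\cos x$, so the same estimate holds on $[\pi,2\pi]$, with $\int_\pi^{2\pi}v_x^2\,dx$ in place of $J$. Adding the two estimates yields $Q(v)\ge\|v_x\|^2/50$. We conclude by the Poincar\'e inequality $\|v\|^2\le4\|v_x\|^2$.
\end{proof}

\section{Decay of small solutions}\label{sec4}

\begin{proof}[Proof of Theorem~\ref{main}]
Property (i) follows from \eqref{energy}, applied to $y(s+\cdot)$ for $s\ge0$.

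Suppose that $\|y_0\|\le1/50$. By (i), for all $t\ge0$ we have $\|y(t)\|\le1/50$, and thus
\[
|W(y(t))|\le2\pi\|y(t)\|^2+2\sqrt\pi\,\|y(t)\|\le\frac1{10}.
\]
Let $T>0$. By \eqref{energy} and the Cauchy--Schwarz inequality, $\big|\int_0^Th\,dt\big|\le\sqrt T\,\|y_0\|$. Using (i), Lemma~\ref{coercive} and \eqref{virial}, we obtain
\begin{equation}\label{decay}
\frac{T}{200}\,\|y(T)\|^2\le\int_0^TQ(y(t))\,dt\le\frac15+2\sqrt T\,\|y_0\|.
\end{equation}
Dividing by $T$ shows that $\|y(T)\|\to0$ as $T\to+\infty$. This proves the local asymptotic stability.

To get the rate, set $u(t):=\sqrt t\,\|y(t)\|$. Inequality \eqref{decay} for the solution $y(T+\cdot)$ gives
\[
u(2T)^2\le80+800\,u(T),\qquad T>0.
\]
Hence the maximum $M$ of the continuous function $u$ on any interval $[0,R]$ satisfies $M^2\le80+800M$, which forces $M\le801$. Thus (ii) holds with $C=801$.
\end{proof}

\end{document}
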